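# The Probability Hierarchy of Learning by Switching Type of Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner in the switching model of Jain and Stephan has access to both positive and negative data, but can read only one type at a time. We determine how the power of learners that switch finitely often depends on the required probability of success. For the restarting protocol, the power changes exactly at $1,\frac23,\frac35,\frac47,\ldots$ and at every real number in $(0,\frac12]$. With $k$ types of data, it changes exactly at the numbers $1-\frac{n}{kn+1}$ and at every real number in $(0,1-\frac1k]$. This holds for computable learners and relative to every oracle, and no oracle overcomes any of the separations. For two types of data, all these separations hold in the basic and newtext protocols as well. In the newtext protocol, computable learners can always be made deterministic if and only if the required probability exceeds $\frac45$.

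## 1 Introduction

In December 1995 the Hubble Space Telescope was pointed for ten days at one small patch of sky. It found some three thousand galaxies there, at the price of missing whatever happened elsewhere. A single observer cannot avoid this price. A community can reduce it, since its members may commit themselves to different sources of data and to different theories. One may then ask what fraction of the community can be guaranteed to arrive at the truth.

Gold [8] introduced learning in the limit from text, which lists the elements of a language, and from informant, which also lists the non-elements. Jain and Stephan [10] explored the range between the two with learners that choose, in every round, whether to receive a positive or a negative datum. They defined a basic, a newtext and a restarting protocol. The restarting protocol loses no data, and with unlimited switching it is equivalent to learning from informant. Its variant $\mathbf{RestartSw_*Ex}$, which permits only finitely many switches, therefore isolates the cost of having to settle on one type of data.

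Consider the set Odd of odd numbers together with all sets that differ from it in one element. No single learner that settles can learn this class. Now take three learners. The first reads positive data and the second reads negative data, each conjecturing Odd until it sees a deviation. The third alternates until it finds a deviation. Every language in the class is learned by two of the three, so a learner that tosses coins succeeds with probability $\frac23$. This is optimal. The optimal probabilities of classes are called the *cut points* of a criterion, and they form its *probability hierarchy*.

Such hierarchies have been studied for many criteria; see the survey by Ambainis [1]. Pitt [14] showed that the cut points for learning functions in the limit are $1,\frac12,\frac13,\ldots$, and Pitt and Smith [15] related them to teams. For learning from text, Jain and Sharma [9] studied teams and found the ratios $\frac23$ and $\frac58$ to be critical. Charikar, Pabbaraju and Tewari [6] characterized learning from text with a list of guesses.

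For finite learning, Freivalds [7] found the cut points $1,\frac23,\frac35,\ldots$ above $\frac12$. Ambainis [2] described the whole hierarchy of Popperian finite learning. It is well-ordered in decreasing order and has order type $\varepsilon_0$. The fine structure of finite learning is recursion-theoretic. Kummer [11] showed that the halting oracle overcomes every separation between teams whose success ratios lie in the same interval $(\frac1{j+1},\frac1j]$. Meyer [12] obtained dense hierarchies by imposing monotonicity constraints and restricting the hypothesis space.

The present work determines the whole hierarchy of $\mathbf{RestartSw_*Ex}$, for every number $k\ge2$ of types of data. Its cut points are the elements of

$$H_k=\Bigl(0,\,1-\frac1k\Bigr]\cup\{p_0,p_1,p_2,\ldots\},\qquad p_n=1-\frac{n}{kn+1}.$$

For $k=2$ the numbers $p_n$ are those of Freivalds, and substituting $k=1$ gives those of Pitt. Above $1-\frac1k$, every probabilistic learner can be replaced by a team of explicit size (Section 3). Below $1-\frac1k$, every increase of the required probability loses some class, even if the learner is given an arbitrary oracle (Section 4). So the continuum is caused by limited attention alone. Section 5 treats the other two protocols.

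## 2 Preliminaries

**Notation.** We write $\mathbb N$ for $\{0,1,2,\ldots\}$, $\varphi$ for an acceptable programming system and $K$ for the halting problem. Sequences take values in $\mathbb N\cup\{\#\}$, where $\#$ is a pause. The *content* of a sequence is the set of numbers in it. A *text* for a set is an infinite sequence with that content.

A finite set $E$ of programs is *consistent* if no two of them halt with different values on the same input. The program $\mathrm{am}(E)$ runs all members of $E$ in parallel and returns the first value found; this is the usual amalgamation [5, 14]. If $E$ is consistent and contains an index of a total function $f$, then $\mathrm{am}(E)$ is an index of $f$.

**Notation from Learning Theory.** Fix $k\ge2$. The objects to be learned are recursive functions $f:\mathbb N\to\{0,\ldots,k-1\}$. The *data of type $c$* are the elements of $f^{-1}(c)$. For $k=2$ we identify $f$ with the language $f^{-1}(1)$ and write $+$ and $-$ for the types $1$ and $0$. A *presentation* of $f$ is a tuple $T=(T_0,\ldots,T_{k-1})$ in which $T_c$ is a text for $f^{-1}(c)$.

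**Definition 2.1** (Jain and Stephan [10], for $k=2$) In round $s=0,1,\ldots$ the learner requests a type $r_s$, receives an answer and outputs a program. A *switch* is a change of the request, and a *phase* is a maximal block of rounds without a switch.

(a) A *restarting* teacher fixes a presentation $T$ and answers with the first unread entry of $T_{r_s}$.

(b) A *basic* teacher fixes a presentation $T$ and answers with $T_{r_s}(s)$.

(c) A *newtext* teacher maps each sequence $r_0\ldots r_s$ to an answer in $f^{-1}(r_s)\cup\{\#\}$. Along every sequence of requests, the answers in an infinite phase of type $c$ must form a text for $f^{-1}(c)$.

A run *settles on $c$* if almost all its requests are $c$. It is *successful* if it settles on some type and its outputs converge to an index of $f$. The criteria $\mathbf{RestartSw_*Ex}$, $\mathbf{BasicSw_*Ex}$ and $\mathbf{NewSw_*Ex}$ consist of the classes on which some computable learner is successful with every teacher of the respective kind.

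**Definition 2.2** (Following [1, 14]) A *probabilistic* learner also tosses a fair coin in each round. Let $\mathbf X$ be one of the three criteria.

(a) $\mathcal L\in\langle p\rangle\mathbf X$ if some probabilistic learner is successful with probability at least $p$, for every $f\in\mathcal L$ and every teacher for $f$.

(b) $\mathcal L\in[m,n]\mathbf X$ if there are $n$ deterministic learners such that, for every $f\in\mathcal L$, at least $m$ of them are successful with every teacher for $f$.

(c) A number $p\in(0,1]$ is a *cut point* of $\mathbf X$ if some class is in $\langle p\rangle\mathbf X$ but in no $\langle p'\rangle\mathbf X$ with $p'>p$.

Learners are total. They are computable unless an oracle is mentioned, and their outputs are always programs without oracle. A learner that needs time repeats its last request and output and stores the answers. Choosing a member of a team at random shows that $[m,n]\mathbf{RestartSw_*Ex}\subseteq\langle m/n\rangle\mathbf{RestartSw_*Ex}$.

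**Proposition 2.3** *Relative to every oracle, $\langle p\rangle\mathbf{BasicSw_*Ex}$ and $\langle p\rangle\mathbf{NewSw_*Ex}$ are contained in $\langle p\rangle\mathbf{RestartSw_*Ex}$.*

**Proof.** From a restarting teacher with presentation $T$, one can obtain any entry of $T_c$ by requesting only type $c$. So one can simulate the basic teacher for $T$, and also the newtext teacher that starts $T_c$ afresh in each phase of type $c$. The simulation settles whenever the simulated learner does. ∎

**Proposition 2.4** ([13]; see [10, Proposition 2.4]) *Let $P$ be an infinite subset of a language $L$. No deterministic learner learns from text both $L$ and all sets $L-\{x\}$ with $x\in P$.*

Indeed, a locking sequence [3] for $L$ omits some $x\in P$ and extends to a text for $L-\{x\}$.

## 3 Replacing Probability by Teams

The simulation in this section rounds probabilities to numbers of team members. The rounding function is adapted from a dual feasible function that Carlier, Clautiaux and Moukrim [4] used for bin packing.

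**Lemma 3.1** *Let $0<q<\frac1k$, $\delta=1-kq$ and $n=\lfloor q/\delta\rfloor$. For $a\ge0$ let*

$$R(a)=\begin{cases}\lfloor a/\delta\rfloor&\text{if }a\le q/2;\\ n-\lfloor(q-a)/\delta\rfloor&\text{if }q/2<a\le q;\\ (k-1)n+1&\text{if }a>q.\end{cases}$$

(a) *If $a_1+\dots+a_m\le q$, then $R(a_1)+\dots+R(a_m)\le n$.*

(b) *If $a_0+\dots+a_{k-1}=1-q$, then $R(a_0)+\dots+R(a_{k-1})\ge(k-1)n+1$.*

**Proof.** (a) At most one $a_i$ exceeds $q/2$. If none does, the sum is at most $\lfloor q/\delta\rfloor$. If $a_1$ does, the other terms add up to at most $\lfloor(q-a_1)/\delta\rfloor=n-R(a_1)$.

(b) As $R$ is nonnegative, we may assume that all $a_c\le q$. The numbers $s_c=q-a_c$ are then nonnegative and have sum $q-\delta$. Hence at most one $a_c$ is at most $q/2$. If there is none, then

$$\sum_cR(a_c)=kn-\sum_c\lfloor s_c/\delta\rfloor\ge kn-(n-1).$$

If there is one, say $a_0$, then $a_0=\delta+\sum_{c\ne0}s_c$. Therefore

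$$R(a_0)\ge1+\sum_{c\ne0}\lfloor s_c/\delta\rfloor=1+\sum_{c\neq0}(n-R(a_c)).$$

The bound follows in both cases. ∎

**Theorem 3.2** *If $p_{n+1}<p\le p_n$, then*

$$\langle p\rangle\mathbf{RestartSw_*Ex}=[(k-1)n+1,\;kn+1]\,\mathbf{RestartSw_*Ex}.$$

*The same holds relative to every oracle.*

**Proof.** The success ratio of the team is $p_n$, which gives one inclusion. For the other, let $\mathbf M$ learn $\mathcal L$ with probability $p$. Fix a rational $q$ with $1-p<q<1-p_{n+1}$. Then $q<\frac1k\le\frac12$ and $\lfloor q/(1-kq)\rfloor=n$, so Lemma 3.1 applies. Let $f\in\mathcal L$ be the target.

A *candidate* is a tuple $C=(t,E,a_0,\ldots,a_{k-1})$, where $t\in\mathbb N$, $E$ is a finite set of programs, and the $a_c$ are nonnegative rationals with sum $1-q$. Fix an effective list of all candidates. For a tuple $T$ of infinite sequences, let $Z_c(C,T)$ be the event that, from round $t$ on, $\mathbf M$ with teacher $T$ requests only type $c$ and outputs one fixed member of $E$.

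This event depends only on $T_c$ and on the first $t$ entries of the other sequences. Imposing the condition only in rounds $t,\ldots,s-1$ gives an *approximation* to its probability. The approximation is computable from those entries and the first $s$ entries of $T_c$, and it decreases to $\Pr Z_c(C,T)$ as $s$ grows.

Call $C$ *true on $T$* if $E$ is consistent and $\Pr Z_c(C,T)\ge a_c$ for all $c$. For every presentation $T$ of $f$, two facts hold.

(A) Some candidate whose set $E$ consists of indices of $f$ is true on $T$, and it stays true if further indices of $f$ are added. This is because $\mathbf M$ succeeds with probability greater than $1-q$.

(B) If $C$ is true on $T$, then $\mathrm{am}(E)$ is an index of $f$. Indeed, the events $Z_c(C,T)$ are disjoint and have total probability at least $1-q>q$. So they contain a successful run, and $E$ contains an index of $f$.

Falsity of a candidate is semidecidable from $T$. Let $\mathbf I$ be the procedure which, given access to $f$, generates a fixed presentation of $f$ and conjectures $\mathrm{am}(E)$ for the first candidate not yet found false on it. By (A) and (B), $\mathbf I$ converges to an index $e^*$ of $f$. This step is essentially Pitt's argument [14].

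A *trial* is a pair $(C,\sigma)$, where $\sigma$ is a tuple of $k$ finite sequences of length at least $t$. It has one *part* for each type $c$, of *weight* $a_c$. We use the following terms.

- A set $X$ *refutes* part $c$ if the approximation to $\Pr Z_c$ is below $a_c$ on some finite extension $\eta$ of $\sigma_c$ by elements of $X\cup\{\#\}$.
- The trial is *cancelled* if $E$ is inconsistent or, for some $c$, the set $\varphi_{\mathrm{am}(E)}^{-1}(c)$ refutes part $c$.
- Part $c$ is *dead* if the trial is cancelled or $f^{-1}(c)$ refutes it.

Cancellation is semidecidable without any data. Hence the death of part $c$ is semidecidable from a text for $f^{-1}(c)$ alone.

The following construction has access to $f$. It creates trials and assigns the $kn+1$ team members to their parts. In the background it runs $\mathbf I$ and searches for cancellations and deaths. A program is *blocked* while it belongs to the set $E$ of an earlier trial not yet seen to be cancelled. A member is *free* if all parts to which it has been assigned have been seen to be dead. Blocking will prevent the same runs of $\mathbf M$ from being counted twice.

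**Construction.** Initially all $\sigma_c$ are empty. Stage $j=0,1,\ldots$ is as follows.

1. Append $j$ to $\sigma_{f(j)}$ and $\#$ to the other sequences.
2. Wait until the current conjecture $e$ of $\mathbf I$ is not blocked.
3. Let $C_j$ be the first unused candidate whose set $E_j$ contains $e$ and no blocked program. Pad the sequences with $\#$ to the length required by $C_j$. Trial $j$ consists of $C_j$ and the present $\sigma$.
4. Search for an inconsistency of $E_j$, or for a sequence $\eta$ witnessing that $f^{-1}(c)$ refutes part $c$ for some $c$. At the first moment during this search at which $(k-1)n+1$ members are free, assign that many free members to the parts of trial $j$, at most $R(a_c)$ to part $c$. This is possible by Lemma 3.1 (b).
5. If the search succeeds, replace $\sigma_c$ by $\eta$ in case such an $\eta$ was found, and go to stage $j+1$.

**Claim.** *Some stage $J$ stays in step 4 forever.*

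**Proof of Claim.** If stage $j$ ends and $E_j$ contains an index of $f$, then trial $j$ is cancelled. For either $E_j$ is inconsistent, or $\mathrm{am}(E_j)$ computes $f$ and the refutation found is a cancellation. So $e^*$ cannot stay blocked, and every wait in step 2 ends.

Suppose that there are infinitely many stages. Then $\sigma$ grows to a presentation $T$ of $f$. By (A), some candidate $C^*$ is true on $T$ whose set $E^*$ consists of indices of $f$ and contains $e^*$. This candidate is never used. Otherwise its stage would end by making a refuting sequence a prefix of some $T_c$, contrary to its truth.

Let stage $j_0$ begin after $\mathbf I$ has converged. All trials from $j_0$ on contain $e^*$, so each is seen to be cancelled before step 3 of the next stage. The finitely many earlier trials whose sets meet $E^*$ are also eventually seen to be cancelled. Thus $C^*$ is eligible in step 3 of almost every stage. Only finitely many candidates precede it, and each is used at most once. So $C^*$ is used, a contradiction. □

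**Claim.** *The program $\mathrm{am}(E_J)$ is an index of $f$, and no part of trial $J$ is dead. The parts of earlier trials that are not dead have total weight at most $q$.*

**Proof of Claim.** Let $T$ be a presentation of $f$ extending the final $\sigma$. Since the search in stage $J$ fails, $C_J$ is true on $T$. By (B), $\mathrm{am}(E_J)$ computes $f$. The failure of the search now also shows that trial $J$ is not cancelled and has no dead part.

If part $c$ of a trial $i\le J$ is not dead, then $\Pr Z_c(C_i,T)$ is at least its weight. By the blocking rule, the sets $E_i$ of uncancelled trials are pairwise disjoint. So any two of these events differ in the final request or in the final output, and they are disjoint. The weights of all parts that are not dead therefore add up to at most $1$, and trial $J$ contributes $1-q$. □

By Lemma 3.1 (a), at most $n$ members are assigned to earlier parts that are not dead. Hence $(k-1)n+1$ members are assigned in stage $J$.

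It remains to turn the members into learners. Each member simulates the construction. It obtains a value $f(x)$ by cycling through the types until $x$ has appeared. When it is assigned to part $c$ of a trial $j$, it suspends the simulation, requests only type $c$ and outputs $\mathrm{am}(E_j)$. It resumes the simulation if it discovers that this part is dead.

The construction depends only on $f$, so all members simulate the same one, whatever the teacher does. A member assigned in stage $J$ was previously assigned only to dead parts. It therefore reaches its assignment in stage $J$, stays there and is successful. The whole argument relativizes. ∎

## 4 Separating Classes

A run that settles on type $c$ with a hypothesis for $f$ is in danger on every nearby target $g$ with $g^{-1}(c)\subseteq f^{-1}(c)$. We record such inclusions in finite trees. Weighted trees were used for finite learning by Kummer [11] and Ambainis [2]. The additional feature here is the scope of an edge: a further small change of the target may destroy an inclusion and release the runs concerned.

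**Definition 4.1** A *template* is a finite tree, with the root at the top, in which each edge $\alpha$ has a type and a set of vertices called its *scope*. We require the following.

(S1) The scope of $\alpha$ is a connected set whose top vertex is the lower end of $\alpha$.

(S2) If $\alpha$ and $\beta$ have the same type and the upper end of $\beta$ is in the scope of $\alpha$, then the scope of $\beta$ is contained in that of $\alpha$.

A *weighting* gives each vertex $y$ nonnegative numbers $a(y,0),\ldots,a(y,k-1)$ with sum $1$. An edge of type $c$ with upper end $y$ has weight $a(y,c)$. The *load* $\ell(y)$ is the total weight of the edges whose scope contains $y$. The *cost* of a weighting is its largest load. The cost of the template is the least cost of a weighting.

Each template defines a class. An *instance* is a sequence $(\alpha_1,n_1)\ldots(\alpha_m,n_m)$, where $m\ge0$, the edges form a path down from the root, and the $n_i$ are natural numbers. An instance inherits weights, load and membership in scopes from the last vertex of its path. We write $\preceq$ for the prefix relation and $u\wedge w$ for the longest common prefix. Write $u\to_cw$ if $u\prec w$ and the edge following $u$ in $w$ has type $c$ and has $w$ in its scope.

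Code the triples $(w,c,j)$, consisting of an instance, a type and a number, effectively and bijectively by $\mathbb N$. For every instance $u$ let

$$f_u(w,c,j)=\begin{cases}c&\text{if }w\preceq u\text{ or }(u\wedge w)\to_cw;\\ c+1\bmod k&\text{otherwise.}\end{cases}$$

The *class of the template* is the uniformly recursive family of all $f_u$. The coordinate $j$ only provides copies, which are needed in Section 5.

**Lemma 4.2** (a) *$w\preceq u$ iff $f_u(w,c,0)=c$ for all $c$. In particular, the $f_u$ are distinct.*

(b) *As $n\to\infty$, the functions $f_{u(\alpha,n)}$ converge pointwise to $f_u$.*

(c) *If $u\prec v$, then $f_v^{-1}(c)\subseteq f_u^{-1}(c)$ iff $u\to_cv$.*

**Proof.** (a) The relation $(u\wedge w)\to_cw$ holds for at most one $c$, and $k\ge2$.

(b) The functions $f_{u(\alpha,n)}$ and $f_u$ differ only on triples whose first component extends $u(\alpha,n)$.

(c) If the inclusion holds, then $f_u(v,c,0)=c$, which says that $u\to_cv$. Conversely, let $u\to_cv$, let $u(\alpha,n)\preceq v$, and suppose that $f_v(w,d,j)=c$. If $w$ does not extend $u(\alpha,n)$, then $u\wedge w=v\wedge w$ and $f_u(w,d,j)=c$. So assume that it does.

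If $d\ne c$, then $c=d+1\bmod k$. This is also the value of $f_u(w,d,j)$, since $\alpha$ does not have type $d$. If $d=c$, then $w=v\wedge w$ or $(v\wedge w)\to_cw$. By (S1), $v\wedge w$ is in the scope of $\alpha$. Hence so is $w$, using (S2) in the second case. Thus $u\to_cw$ and $f_u(w,c,j)=c$. ∎

The next lemma is a probabilistic form of the locking sequence lemma of Blum and Blum [3]. A tuple of sequences *fits* $f$ if, for each $c$, its $c$-th component has content in $f^{-1}(c)$.

**Lemma 4.3** *Let $\mathbf M$, with any oracle, succeed with probability at least $p$ with every restarting teacher for $f$. Let $0<p'<p$, and let $\tau$ be a tuple of finite sequences that fits $f$. Then there are a finite extension $\sigma$ of $\tau$ that fits $f$, and nonnegative numbers $a_c$ with sum $1$, with the following property.*

*For every $c$ and every tuple $T$ of infinite sequences that extends $\sigma$ and satisfies $\mathrm{content}(T_c)\subseteq f^{-1}(c)$, the probability that $\mathbf M$ on $T$ settles on $c$ and converges to an index of $f$ is at least $p'a_c$.*

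**Proof.** Let $X$ be the space of tuples of infinite sequences that extend $\tau$ and fit $f$. With the product topology it is completely metrizable, and the presentations of $f$ form a dense $G_\delta$ set in it.

Let $P_{c,t}(T)$ be the probability that, from round $t$ on, $\mathbf M$ requests $c$ and outputs one fixed index of $f$. This is an infimum of locally constant functions. So each set $\{T\in X:P_{c,t}(T)\ge r\}$ is closed and has nowhere dense boundary. By Baire's theorem, some presentation $T^*\in X$ avoids these boundaries for all $c$, all $t$ and all rational $r$.

Choose $t$ with $\sum_cP_{c,t}(T^*)>p'$, and nonnegative rationals $r_c\le P_{c,t}(T^*)$ with sum at least $p'$. Then $P_{c,t}\ge r_c$ holds for all $c$ on a neighbourhood of $T^*$. Let $\sigma$ be an initial part of $T^*$ that extends $\tau$, determines such a neighbourhood and has all lengths at least $t$. The value $P_{c,t}(T)$ depends only on $T_c$ and the first $t$ entries of the other components. So the property holds with $a_c$ proportional to $r_c$. ∎

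**Theorem 4.4** *Let $\mathcal L$ be the class of a template of cost $x$.*

(a) *No learner, with any oracle, $\mathbf{RestartSw_*Ex}$-learns $\mathcal L$ with a probability $p>\frac1{1+x}$.*

(b) *From the template and a rational weighting of cost $x$, one can compute a learner that does so with probability $\frac1{1+x}$.*

**Proof.** (a) Let $\mathbf M$ learn $\mathcal L$ with probability $p$, and let $0<p'<p$. Going down the tree, we choose for each vertex $y$ an instance $u_y$ ending in $y$, a tuple $\sigma^y$ and weights $a(y,\cdot)$. At the root, apply Lemma 4.3 to the empty instance and the empty tuple. If $\alpha$ leads from $y$ to $y'$, use Lemma 4.2 (b) to choose $u_{y'}=u_y(\alpha,n)$ such that $\sigma^y$ fits $f_{u_{y'}}$. Then apply Lemma 4.3 to this function and $\sigma^y$.

In the resulting weighting, some vertex $y$ has load at least $x$. Let $T$ be a presentation of $f_{u_y}$ extending $\sigma^y$. On $T$, the learner converges to an index of $f_{u_y}$ with probability at least $p'$.

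Now consider an edge of type $c$, with upper end $y'$, whose scope contains $y$. By Lemma 4.2 (c), $\mathrm{content}(T_c)\subseteq f_{u_{y'}}^{-1}(c)$. As $T$ extends $\sigma^{y'}$, the learner converges to an index of $f_{u_{y'}}$ with probability at least $p'a(y',c)$. All these functions are distinct, so $p'(1+x)\le1$. Let $p'$ tend to $p$.

(b) Going down the tree, choose for each vertex $y$ pairwise disjoint sets $B(y,c)\subseteq[0,1+x)$. Each is a finite union of rational intervals, of total length $a(y,c)$. They must avoid $B(y',d)$ whenever an edge of type $d$ with upper end $y'$ has $y$ in its scope. There is room, since the sets to be avoided have total length at most $\ell(y)\le x$.

The learner draws $\theta$ uniformly from $[0,1+x)$. Only its position among finitely many rationals matters, so almost surely finitely many coin tosses suffice. Starting with the empty instance $u$, it repeats two steps.

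1. If $\theta\in B(u,c)$ for some $c$, request type $c$ and output a fixed index of $f_u$, until a datum of type $c$ outside $f_u^{-1}(c)$ has appeared.
2. Cycle through the types until Lemma 4.2 (a) certifies that some $u(\alpha,n)$ is a prefix of the target instance. Replace $u$ by it.

Let the target be $f_v$. With probability $\frac1{1+x}$, $\theta$ lies in some $B(v,d)$. In that case, if $u\prec v$ and $\theta\in B(u,c)$, then $u\to_cv$ fails. So step 1 ends, by Lemma 4.2 (c). The learner thus reaches $v$ and stays in step 1 forever. ∎

We next show that the costs fill the whole range above $\frac1{k-1}$ densely. The templates are long paths of alternating type, along which any deficit in weight is handed on from vertex to vertex.

**Theorem 4.5** *The following numbers $x$ are costs of templates. In each case a template and an optimal rational weighting can be computed from $x$ and $n$.*

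(a) *$x=\frac n{(k-1)n+1}$, for $n\in\mathbb N$.*

(b) *Every $x>\frac1{k-1}$ such that $kx((k-1)n+1)$ is an integer for some $n\ge1$.*

**Proof.** A single vertex has cost $0$, so let $n\ge1$. In a *full tree* of height $h$, each vertex of depth less than $h$ has one downward edge of every type.

**Construction.** Put $c_i=i\bmod2$. Take a path $y_1,\ldots,y_{n+1}$ whose edge from $y_i$ to $y_{i+1}$ has type $c_i$. For $i\le n$ and $c\ne c_i$, attach to $y_i$, by an edge of type $c$, a full tree of some height $h_{i,c}$. Make $y_{n+1}$ the root of a full tree of some height $h$.

For $i<n$, the scope of the edge from $y_i$ to $y_{i+1}$ consists of $y_{i+1}$ and the full tree attached to $y_{i+1}$ by the edge of type $c_i$. The scope of every other edge is everything below it. Conditions (S1) and (S2) hold, since $c_{i+1}\ne c_i$.

**Verification.** In a full tree of height $h'$, following heaviest edges leads to a leaf whose load exceeds that of the root by at least $h'/k$. With uniform weights the excess is exactly $h'/k$ at every leaf. Write $b_i=a(y_i,c_i)$ and $b_0=0$. It follows that weights at $y_1,\ldots,y_n$ extend to a weighting of cost at most $x$ iff, for $1\le i\le n$,

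$$\begin{aligned}b_{i-1}+a(y_i,c_{i-1})+h_{i,c_{i-1}}/k&\le x,\\ a(y_i,c)+h_{i,c}/k&\le x\qquad(c\ne c_{i-1},c_i),\\ b_n+h/k&\le x.\end{aligned}\tag{$*$}$$

Each weight at $y_1,\ldots,y_n$ occurs exactly once in these $(k-1)n+1$ inequalities. So the sum of their left sides does not depend on the weighting. Consequently, if some weighting satisfies all of them with equality, the cost of the template is exactly $x$.

For (a), let all heights be $0$, put $b_i=ix/n$, and define the other weights by equality in $(*)$. They are nonnegative, and their sum at $y_i$ is $x/n+(k-1)x=1$.

For (b), let $\mathrm{frac}$ denote the fractional part and put

$$h=\lfloor kx\rfloor\ge1,\qquad b_i=\tfrac1k\,\mathrm{frac}\bigl(-i(k-1)kx\bigr),\qquad N_i=k\bigl(b_i-b_{i-1}+(k-1)x-1\bigr).$$

The hypothesis on $x$ gives $b_n=\frac1k\mathrm{frac}(kx)$, so $b_n+h/k=x$. Each $N_i$ is an integer. From $|b_i-b_{i-1}|<\frac1k$, $(k-1)x>1$ and $kx<h+1$ we get

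$$-1<N_i<1+(k-1)(h+1)-k=(k-1)h.$$

So we can choose natural numbers $h_{i,c}\le h$, for $c\neq c_i$, with sum $N_i$ and with $h_{i,c_{i-1}}\le h-1$. Define the remaining weights by equality in $(*)$. They are nonnegative because $b_{i-1}<\frac1k$ and $h/k\le x$. The sum of the weights at $y_i$ is $b_i+(k-1)x-N_i/k-b_{i-1}=1$. ∎

**Theorem 4.6** *With $k$ types of data, the set of cut points of $\mathbf{RestartSw_*Ex}$ is $H_k$. The same holds relative to every oracle, and for learners with no computability requirement. For each $p\in H_k$, some class is learned with probability $p$ by a computable learner, but with no greater probability by any learner.*

**Proof.** The $p_n$ decrease to $1-\frac1k$. So Theorem 3.2 shows that no number outside $H_k$ is a cut point. It remains to prove the last sentence.

List effectively the templates of Theorem 4.5 with their weightings, and let $x_i$ be the cost of the $i$-th one. The numbers $\frac1{1+x_i}$ include every $p_n$ and a dense subset of $(0,1-\frac1k)$. Thus every $p\in H_k$ is the infimum of those among them that are at least $p$.

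Tag each function $f$ in the $i$-th class by passing to the function $g$ with $g(2z)=f(z)$ and

$$g(2\langle i',j\rangle+1)=\begin{cases}1&\text{if }i'=i;\\0&\text{otherwise,}\end{cases}$$

where $\langle\cdot,\cdot\rangle$ is a recursive pairing bijection. Let $\mathcal L_p$ be the union of the tagged classes with $\frac1{1+x_i}\ge p$.

A computable learner requests type $1$ until it knows $i$, and then runs the learner of Theorem 4.4 (b) on the untagged data. It succeeds with probability at least $p$. Conversely, for fixed $i$ the tags can be inserted into any presentation. So a learner for $\mathcal L_p$ with probability $p'$ yields one for each of the untagged classes involved. Theorem 4.4 (a) gives $p'\le p$. ∎

**Corollary 4.7** *If $p<1-\frac1k$ is irrational, then some class in $\langle p\rangle\mathbf{RestartSw_*Ex}$ is learned by no team of success ratio at least $p$.*

**Proof.** The ratio of such a team would be greater than $p$. ∎

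## 5 The Basic and the Newtext Protocol

In this section $k=2$. The learner of Theorem 4.4 (b) relies on alternating requests, from which it need not obtain any data in the other two protocols. We give a condition under which alternation can be avoided.

Split the load as $\ell=\ell_++\ell_-$ according to the types of the edges. A *divider* for a weighting of cost $x$ assigns a rational $z(y)$ to each vertex, subject to two conditions.

(D1) $\ell_+(y)+a(y,+)\le z(y)\le1+x-\ell_-(y)-a(y,-)$.

(D2) If $y$ is in the scope of an edge with upper end $y'$, then $z(y)\ge z(y')$ if the edge is positive, and $z(y)\le z(y')$ if it is negative.

**Lemma 5.1** *From a template, a rational weighting of cost $x$ and a divider, one can compute a learner for the class of the template that succeeds with probability $\frac1{1+x}$ in both the basic and the newtext protocol.*

**Proof.** Write $L_u=f_u^{-1}(+)$. We first show that

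$$L_u\subseteq L_w\quad\text{implies}\quad z(u)\ge z(w).\tag{$**$}$$

The inclusion gives $f_w(u,+,0)=+$. So $u=u\wedge w$ or $(u\wedge w)\to_+u$, and hence $z(u)\ge z(u\wedge w)$. It also gives $f_u(w,-,0)=-$, and in the same way $z(w)\le z(u\wedge w)$.

The learner draws $\theta$ uniformly from $[0,1+x)$. The *side* of an instance $w$ is $+$ if $\theta<z(w)$, and $-$ otherwise. Call $w$ *selected* if $\theta$ lies in one of the intervals

$$[\ell_+(w),\ \ell_+(w)+a(w,+)),\qquad[1+x-\ell_-(w)-a(w,-),\ 1+x-\ell_-(w)).$$

By (D1), the side is $+$ in the first case and $-$ in the second. Each instance is selected with probability $\frac1{1+x}$.

Fix an effective list of the instances. An instance $w$ with side $c$ is *unrefuted* while all data of type $c$ received so far lie in $f_w^{-1}(c)$. The learner requests the side $c$ of the first unrefuted instance. It outputs a fixed index of $f_w$ for the first selected, unrefuted $w$ with side $c$ such that some $(w,c,j)$ has been received as a datum of type $c$. If there is none, it outputs $0$.

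Let the target be $f_u$. As $u$ is never refuted, the first unrefuted instance converges to some $w$. Suppose that its side is $+$; the other case is symmetric. In either protocol the learner then receives a copy of every element of $L_u$, since each has infinitely many copies. Hence $L_u\subseteq L_w$, and by $(**)$ the side of $u$ is $+$ as well.

Suppose further that $u$ is selected. From some round on, it meets the conditions for being output. Let $v$ be any instance that meets them infinitely often. Then $L_u\subseteq L_v$ and $f_u(v,+,0)=+$. The inclusion also gives $f_u(v,-,0)=-$. So $v\preceq u$, by Lemma 4.2 (a).

If $v\ne u$, then $v\to_+u$ by Lemma 4.2 (c), and (S2) gives $\ell_+(u)\ge\ell_+(v)+a(v,+)$. But then $u$ and $v$ cannot both be selected with side $+$. So $v=u$, and the learner converges to an index of $f_u$. ∎

**Lemma 5.2** *Let $x=\frac n{n+1}$ for some $n\in\mathbb N$, or let $x>1$ be rational. One can compute a template of cost $x$ with an optimal rational weighting and a divider.*

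**Proof.** For $x=0$, take one vertex $y$ with $a(y,+)=z(y)=1$.

For $1<x<\frac32$, take the template of Theorem 4.5 (b), which for $k=2$ covers all rationals above $1$. Use uniform weights in its full trees, which have height at most $2$. Let block $i$ consist of $y_i$ and the full tree attached to it or rooted at it. On block $i$, put $z=x$ if $c_{i-1}=+$ and $z=1$ if $c_{i-1}=-$. Only the path edges connect different blocks, and (D2) holds for them because $x>1$.

By symmetry it suffices to check (D1) on a block with $c_{i-1}=+$. There it says that $\ell_+(y)+a(y,+)\le x$ and $\ell_-(y)+a(y,-)\le1$. At a vertex that is not a leaf, the first sum is at most the load of its positive child. The second is at most $1$, since either $\ell_-(y)=0$ or both terms are $\frac12$. The weights at a leaf $y$ affect no load, and $\ell_-(y)\le1$. So we may reset them to $a(y,+)=\ell_-(y)$ and $a(y,-)=1-\ell_-(y)$, which satisfies both inequalities.

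Next, suppose that we have the required objects for a cost $x'$, and let $m\ge\max(1,x')$ be an integer. We construct them for

$$x=\frac{m(1+x')}{m+1}.$$

Numerically, this is a case of the recurrence in [2]. Take a path $y_1,\ldots,y_{m+1}$ of positive edges, each having as its scope the path vertices below it. For $i\le m$, attach to $y_i$ a copy of the old template, by a negative edge whose scope is that copy. Conditions (S1) and (S2) are preserved.

A weighting of cost $x''$ satisfies $a(y_i,-)+x'\le x''$ for $i\le m$, and $\sum_{i\le m}a(y_i,+)\le x''$. Adding these gives $x''\ge x$. Equality is attained by keeping the old weights in the copies and putting $a(y_i,+)=x/m$ and $a(y_i,-)=x-x'\ge0$ for all $i\le m+1$.

Keep the old divider in the copies, and put $z=1+x'$ on the path. In a copy, both the cost and $\ell_-$ have increased by $x-x'$, so (D1) persists. On the path, (D1) follows from $(m+1)x/m=1+x'$. Condition (D2) holds because the old divider is at most $1+x'$.

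Starting from $x'=0$, this step gives every $\frac m{m+1}$. For rational $x\ge\frac32$, let $m$ be the largest integer below $2x$ and put $x'=x-1+x/m$. Then $\frac12<x/m\le\frac34$, so $1<x'\le x-\frac14$ and $m\ge x'$. Thus $x$ is reached from a rational in $(1,\frac32)$ in finitely many steps. ∎

**Theorem 5.3** *For every $p\in H_2$, some class in $\langle p\rangle\mathbf{BasicSw_*Ex}\cap\langle p\rangle\mathbf{NewSw_*Ex}$ is not in $\langle p'\rangle\mathbf{RestartSw_*Ex}$ for any $p'>p$, even relative to an oracle. In particular, every element of $H_2$ is a cut point of all three criteria.*

**Proof.** Form the tagged union as in Theorem 4.6, using the templates of Lemma 5.2 and the learners of Lemma 5.1. The initial search for the tag ends in both protocols, and a finite delay does not affect the proof of Lemma 5.1. Apply Theorem 4.4 (a) and Proposition 2.3. ∎

For the restarting protocol, randomness is useless exactly above $\frac23$. The newtext protocol has a higher threshold.

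**Theorem 5.4** *$\langle p\rangle\mathbf{NewSw_*Ex}=\mathbf{NewSw_*Ex}$ iff $p>\frac45$.*

**Proof.** Let $\mathbf M$ learn $\mathcal L$ with probability $p>\frac45$. A deterministic learner $\mathbf N$ simulates all runs of $\mathbf M$, round by round. After receiving its own answer in round $s$, it defines an answer $A(r_0\ldots r_s)$ for each sequence of requests. This is the least datum of type $r_s$ that $\mathbf N$ has received and that $A$ has not yet given in the last phase of this sequence. If there is none, the answer is $\#$.

Let $m(s)$ be the probability that $\mathbf M$, answered by $A$, requests $+$ in round $s$. The first request of $\mathbf N$ is $+$. Its request in round $s+1$ is $+$ if $m(s)\ge\frac35$, is $-$ if $m(s)\le\frac25$, and is unchanged otherwise.

Fix a target in $\mathcal L$ and a teacher for $\mathbf N$. This fixes $A$. Call a run of $\mathbf M$ against $A$ *fair* if it switches infinitely often, or if it and $\mathbf N$ settle on the same type.

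**Claim.** *The probability of a fair but unsuccessful run is at most $1-p<\frac15$.*

**Proof of Claim.** Given $\varepsilon>0$, choose numbers $d_j$ such that, with probability at least $1-\varepsilon$, there is no $j$ for which the $j$-th phase is finite and longer than $d_j$. Modify $A$ as follows. If the $j$-th phase has a type on which $\mathbf N$ does not settle, then after $d_j$ rounds of that phase, start a text for that type. In an infinite phase of a type on which $\mathbf N$ settles, $A$ already gives a text. So the result is a newtext teacher. Outside an event of probability at most $\varepsilon$, no fair run is changed. □

If $\mathbf N$ switched infinitely often, then $\mathbf M$ would request $+$ infinitely often with probability at least $\frac35$, and likewise for $-$. So it would switch infinitely often with probability at least $\frac15$, contrary to the claim. Hence $\mathbf N$ settles, say on $+$.

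Then $m(s)>\frac25$ for almost all $s$. With probability at least $\frac25$, $\mathbf M$ requests $+$ infinitely often, and such runs are fair. By the claim, with probability greater than $\frac15$ it is successful and settles on $+$.

Let $\mathbf N$ output $\mathrm{am}(E)$ for the first pair $(t,E)$ with two properties. The set $E$ has not been found inconsistent. With probability at least $\frac15$, in all rounds from $t$ to the present one, $\mathbf M$ requests the current type of $\mathbf N$ and outputs one fixed member of $E$.

Once $\mathbf N$ has settled, a pair that fails these conditions fails them forever, and some pair never fails. By the claim, a pair that never fails contains a correct index. So $\mathbf N$ is successful.

For the converse, it suffices to find a class in $\langle\frac45\rangle\mathbf{NewSw_*Ex}-\mathbf{NewSw_*Ex}$. We modify the class of [10, Theorem 3.6]. Take a partial $K$-recursive function with values in $\{+,-\}$ that has no total $K$-recursive extension. Let $g(e,s)$ be a recursive $\{+,-\}$-valued approximation that converges to it on its domain. Put $P=\{3i+3:i\in\mathbb N\}$, $Q=\{3i+4:i\in\mathbb N\}$ and $B_e=P\cup\{3e+2\}$. For each $e$, the class contains

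- the *middle* language $B_e\cup\{0\}$;
- if $\lim_sg(e,s)=-$, the *lower* languages $B_e-F$ with $F\subseteq P$ and $|F|\le1$;
- if $\lim_sg(e,s)=+$, the *upper* languages $B_e\cup\{0,1\}\cup F$ with $F\subseteq Q$ and $|F|\le1$.

The probabilistic learner requests positive data until it knows $e$. It then follows one of five strategies, chosen uniformly, and always uses the same index for the same set.

Strategies 1 and 2 request only positive data. Once $0$ has appeared, they conjecture the union of $B_e$ and the positive data. Until then, strategy 1 conjectures $B_e$, and strategy 2 conjectures $B_e$ without the least unseen element of $P$.

Strategies 3 and 4 request only negative data. Once $1$ has appeared among these, they conjecture $B_e\cup\{0\}$ without the negative data. Until then, strategy 3 conjectures $B_e\cup\{0,1\}$, and strategy 4 adds to this set the least element of $Q$ not seen as a negative datum.

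Strategy 5 requests $g(e,s)$ in round $s$, and conjectures as strategy 1 or 3 according to this request.

On a middle language, only strategy 5 can fail. On a lower language, just one of strategies 1 and 2 fails, and the rest succeed. On an upper language, just one of strategies 3 and 4 fails, and the rest succeed. So the probability of success is at least $\frac45$.

Suppose that a deterministic learner $\mathbf N$ learns the class. Call a history *neutral for $e$* if its positive data lie in $B_e$ and its negative data lie outside $B_e\cup\{0,1\}$. There is a finite neutral history after which no neutral continuation causes a switch. Otherwise some teacher for the middle language would force infinitely many switches. With oracle $K$ one can find such a history. Let $\gamma(e)$ be the type requested after it.

Assume that $\lim_sg(e,s)=-$ and $\gamma(e)=+$. After this history, $\mathbf N$ would learn from text both $B_e$ and all $B_e-\{x\}$ for which $x\in P$ has not occurred in the history. This contradicts Proposition 2.4. Passing to complements excludes $\lim_sg(e,s)=+$ with $\gamma(e)=-$. So $\gamma$ is a total $K$-recursive extension of the chosen partial function, a contradiction. ∎

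**Remark 5.5** An oracle for the limits of $g$ lets a deterministic learner choose correctly between strategies 1 and 3. So this last separation depends on computability, unlike those of [10] and of Theorems 4.6 and 5.3.

## 6 Conclusion

We asked how likely a learner can be to succeed if it must eventually confine itself to one of $k$ types of data. For the restarting protocol the answer is complete. Above $1-\frac1k$ the only cut points are the numbers $1-\frac n{kn+1}$, and each is matched by a team of $kn+1$ learners of which at most $n$ fail. From $1-\frac1k$ downwards, every positive real is a cut point. The answer is the same for computable and non-computable learners.

For positive and negative data, all these cut points persist in the basic and newtext protocols. This determines the hierarchies of all three criteria on $(0,\frac12]$, and Theorem 5.4 determines that of $\mathbf{NewSw_*Ex}$ on $[\frac45,1]$. We have not determined which further cut points the newtext protocol has between $\frac12$ and $\frac45$, or which the basic protocol has above $\frac12$. Nor have we treated these two protocols with infinitely many switches.
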